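# An Accept–Reject Method for Smooth Nonconvex Multiobjective Problems and the Cost of Satisficing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A satisficing agent tries a change and either keeps it or turns it down. We ask how many trials he needs to reach an $\varepsilon$-Pareto critical point of $p$ objectives on $\mathbb R^n$ when a change is kept only if it worsens no objective, kept changes are irreversible, and one yes/no answer per trial is all he observes. The objectives may be nonconvex. They are bounded below and have Lipschitz gradients, with known constants. Let $m=\min\{n,p\}$. We give a randomized method that succeeds with probability at least $2/3$. It spends $O(1/\varepsilon)^{m-1}$ trials looking for a first acceptable change and only $\tilde O(nm^4\varepsilon^{-2})$ trials afterwards. For $n\ge3$ and $p\ge2$ we prove that both exponents of $\varepsilon$ are optimal, the second even for an agent who is shown all gradients at every point he occupies. For fixed $n\ge3$ and $p\ge2$, the worst-case cost of satisficing is therefore $\varepsilon^{-\max\{2,m-1\}}$, up to logarithmic factors.

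## 1 Introduction

In this work we determine how many trials are needed to reach an approximate Pareto critical point when one learns only whether each trial is acceptable.

The question comes from Villacorta, Oliveira and Soubeyran [1]. They give a trust-region method for smooth nonconvex multiobjective problems and prove that it drives the marginal function $\omega$ to zero. They then interpret it as a computable model of Simon's satisficing [2]. Their agent, however, knows much more than Simon's. He evaluates every objective and every gradient, places the objectives on a common scale, and secures a fixed fraction of a Cauchy decrease. Simon's agent examines an alternative and accepts or rejects it. We ask whether this is enough for efficient computation.

We first recall what is known. With gradients, steepest descent [3] and trust-region methods reach $\omega\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [4, 5]. This is optimal when the dimension may grow with $1/\varepsilon$ [6, 7]. The derivative-free methods analyzed in [8, 9] see the value of each objective, and the bounds in [8] assume that the poll directions approximate $\omega$ well. Methods based on comparisons alone are available for one objective or a complete preference [10, 11, 12, 13].

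With one objective, half of all directions are descent directions. With several, the common descent directions may form a cone of solid angle of order $\omega^{m-1}$, where $m=\min\{n,p\}$. This cone turns as the agent moves, and a rejection does not say which objective was harmed. To our knowledge, the complexity of the nonconvex problem under such feedback has not been determined before.

Suppose that the gradients are $L$-Lipschitz and that each objective starts within $D$ of its infimum, with $L$ and $D$ known. Put $N=LD/\varepsilon^2\ge1$. Our method stops at a point with $\omega\le\varepsilon$ with probability at least $2/3$, after an expected number of trials at most

$$21\left(\frac{18\sqrt{LD}}{\max\{\omega(x^0),\varepsilon\}}\right)^{m-1}+C\,nm^4N\log^7(2npN). \tag{1}$$

The first term pays for the first acceptance. Thus the narrow cone has to be found only once, after which it can be followed at polynomial cost. From a fixed noncritical start, one bit per trial gives the same exponent of $\varepsilon$ as the gradient methods above. We also prove that the first term is necessary up to a factor depending on $m$. For $n\ge3$ and $p\ge2$, a further bound shows that $N/\log^5N$ trials are necessary, up to a constant, even when an acceptable direction is always known.

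Several ideas are borrowed. Recovering a supporting hyperplane from membership queries goes back to [14], and we use the random finite differences of Lee, Sidford and Vempala [15]. Our matrix update is that of the second-order perceptron [16], analyzed by a determinant argument as in rescaling algorithms [17, 18]. Here it must deliver more than an interior point of the cone: it must give a direction that is good for every objective, although their scales are never observed. Unpredictable paths were used for low-dimensional lower bounds by Bubeck and Mikulincer [19].

The paper is organized as follows. Section 2 fixes the model and Section 3 presents the method. Section 4 shows that yes/no answers provide a substitute for the Pareto Cauchy direction of [1]. Section 5 proves (1) and Section 6 proves the lower bounds. Section 7 returns to satisficing, and Section 8 concludes.

## 2 Preliminaries

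We consider

$$(MOP)\qquad \min\{F(x):x\in\mathbb R^n\},\qquad F=(F_1,\dots,F_p),$$

with a starting point $x^0$. The symbols $\preceq$ and $\prec$ denote componentwise inequalities, and $I=\{1,\dots,p\}$. The marginal function [1, 3] is

$$\omega(x)=\max_{\|d\|\le1}\ \min_{i\in I}\ \langle-\nabla F_i(x),d\rangle. \tag{2}$$

A point is *$\varepsilon$-Pareto critical* if $\omega(x)\le\varepsilon$. We write $\|d\|_M=\langle d,Md\rangle^{1/2}$, and $e_j$ for the coordinate vectors. The letter $C$ denotes absolute constants.

**Assumption 1.** *Each $F_i$ has an $L$-Lipschitz gradient.*

**Assumption 2.** *$F_i(x^0)-\inf F_i\le D$ for each $i\in I$.*

Throughout, $m=\min\{n,p\}$ and $N=LD/\varepsilon^2\ge1$.

**Definition 2.1.** *An accept–reject process knows $n,p,L,D,\varepsilon$ and holds a status quo $x$, initially $x^0$. It repeatedly proposes a point $y$, chosen from the past answers and private randomness, and is told whether $y$ is accepted. An accepted point becomes the status quo. The result of the process is the status quo at which it stops.*

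**Assumption 3.** *If $y$ is accepted, then $F(y)\preceq F(x)$. If $F_i(y)<F_i(x)-\frac L2\|y-x\|^2$ for all $i$, then $y$ is accepted.*

In the remaining cases the answer may depend on the past proposals in any way. The basic example is the *dominance rule*, which accepts $y$ exactly when $F(y)\prec F(x)$.

**Remark 2.1.** By (2), $\omega$ is $L$-Lipschitz and $\omega\le\|\nabla F_i\|$. At every status quo,

$$\|\nabla F_i(x)\|^2\le2L\,(F_i(x)-\inf F_i)\le2LD.$$

Replacing $F(x)$ by $(L/\varepsilon^2)F(\varepsilon x/L)$ gives $L=\varepsilon=1$ and $D=N$. We use these units in Sections 3–5.

**Lemma 2.1.** *Let $0<\varphi\le\pi/2$. A uniformly random direction of $\mathbb R^r$ lies within angle $\varphi$ of a given direction with probability between $\frac1{\pi r}\sin^{r-1}\varphi$ and $\sin^{r-1}\varphi$.*

*Proof.* For $r=1$ the probability is $1/2$. Otherwise it is $\int_0^\varphi\sin^{r-2}t\,dt\big/\int_0^\pi\sin^{r-2}t\,dt$. Inserting a factor $\cos t$ in the numerator gives the lower bound. The substitution $\sin t=s\sin\varphi$ shows that the numerator is at most $\sin^{r-1}\varphi\int_0^{\pi/2}\sin^{r-2}t\,dt$. □

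We also use the vertices $v_1,\dots,v_r$ of a regular simplex inscribed in the unit sphere of $\mathbb R^{r-1}$. They sum to zero, and since the inradius is $1/(r-1)$,

$$\min_i\langle v_i,d\rangle\le-\frac{\|d\|}{r-1}\qquad\text{for all } d\in\mathbb R^{r-1}. \tag{3}$$

## 3 An Accept–Reject Method

The method, denoted by ARMP, carries an acceptable direction from one iteration to the next. Before each step it moves this direction well inside the cone of descent directions, so that it is still acceptable after the step.

Let $C_0$ be a large absolute constant, and set

$$\eta=(C_0npN)^{-4},\qquad \lambda=\log\frac1\eta,\qquad \Lambda=\lceil3m\lambda\rceil,\qquad \beta=\frac1{24\Lambda},\qquad \sigma=\frac{\beta}{2\sqrt{2\log(50p)}}.$$

We take $C_0$ so large that

$$C\,(npN)^3\lambda^4\le1/\eta \tag{4}$$

for each of the finitely many constants $C$ met below. All numerical comparisons involving $\eta$ follow from this choice.

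To *probe* a vector $w\ne0$ is to propose $x+\delta w/\|w\|$, where $x$ is the current status quo and $\delta=\eta^{18}$. The zero vector counts as rejected. The method uses two procedures, whose arguments are unit vectors.

**Procedure FACET$(u,v)$.** For $\|z\|\le2$, compute $\tilde h(z)$ by bisection of $[-2/\eta,2/\eta]$. At the midpoint $t$, probe $z-tu$, and keep the upper half after an acceptance and the lower half after a rejection. When the length is at most $\eta^{13}$, let $\tilde h(z)$ be the midpoint. Now draw $z$ uniformly from $v+[-\eta^4,\eta^4]^n$ and return the vector $\hat b$ with coordinates

$$\hat b_j=\frac{\tilde h(z+\eta^{10}e_j)-\tilde h(z)}{\eta^{10}}.$$

**Procedure CENTER$(u)$.** Start with $M=\mathrm{Id}$ and $g=0$, and write $c=M^{-1}g$. In each round, draw a standard Gaussian vector $\xi$ and compute

$$v=c+\sigma M^{-1/2}\xi,\qquad \hat b=\mathrm{FACET}(u,v/\|v\|),\qquad q=\hat b/\|\hat b\|_{M^{-1}}.$$

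If $\hat b\ne0$ and $\langle q,c\rangle\le\beta$, make the *update*

$$M\leftarrow M+\beta qq^T,\qquad g\leftarrow g+\beta q.$$

After $\lceil20\lambda\rceil$ consecutive rounds without an update, return $c/\|c\|$, or fail if $c=0$. Fail also as soon as $48\Lambda^2$ updates have been made.

**ARMP Algorithm.**

**Step 0.** *DATA:* Set $\Delta=\sigma/8$, $J=\lceil20(18\sqrt N)^{m-1}\rceil$ and $T=\lceil400N/\sigma^2\rceil$. Draw $K$ uniformly from $\{1,\dots,T\}$.

**Step 1.** *FIRST ACCEPTANCE:* Probe independent standard Gaussian vectors until one is accepted, and stop if the first $J$ are all rejected. Let $u_1$ be the accepted vector, normalized. Set $k=1$.

**Step 2.** *TEST:* Let $x^k$ be the status quo. If $k=K$, stop. Probe the $2n$ vectors $u_k\pm2\sqrt n\,\eta\,e_j$, and stop if one is rejected.

**Step 3.** *DIRECTION:* Set $u_{k+1}=\mathrm{CENTER}(u_k)$, and stop if the procedure fails.

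**Step 4.** *TRIAL POINT:* Propose $x+\Delta u_{k+1}$, where $x$ is the status quo. If it is rejected, stop. Otherwise increase $k$ by one and go to Step 2.

We regard Step 1 as iteration $0$.

**Remark 3.1.** FACET makes $O(n\lambda)$ probes and CENTER has $O(\Lambda^2\lambda)$ rounds. Hence an iteration $k\ge1$ makes $O(nm^2\lambda^4)\le1/\eta$ proposals. Accepted probes do move the status quo, but all probes of iteration $k$ start and end within $\delta/\eta$ of $x^k$. This also holds for $k=0$.

## 4 Probes, Facets and a Pareto Cauchy Direction

Call iteration $k$ *regular* if $\omega(x^k)\ge1/2$. In this section we fix a regular iteration and write

$$a_i=-\nabla F_i(x^k),\qquad \mu_k(w)=\min_{i\in I}\frac{\langle a_i,w\rangle}{\|a_i\|}.$$

Note that $\|a_i\|\ge1/2$.

**Lemma 4.1.**

*i) If the probe of $w$ is accepted, then $\mu_k(w)\ge-\eta^{16}\|w\|$. If it is rejected, then $\mu_k(w)\le\eta^{16}\|w\|$.*

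*ii) If $\mu_k(u_k)\ge4\sqrt n\,\eta$, the test in Step 2 is passed. If it is passed, then $\mu_k(u_k)\ge\eta$.*

*Proof.* Let $\|w\|=1$. By Assumption 1 and Remark 3.1,

$$|F_i(x+\delta w)-F_i(x)+\delta\langle a_i,w\rangle|\le\delta(\delta/\eta+\delta/2).$$

By Assumption 3, acceptance gives $\langle a_i,w\rangle\ge-2\delta/\eta$ for all $i$, and rejection gives $\langle a_i,w\rangle\le2\delta/\eta$ for some $i$. Since $4\delta/\eta\le\eta^{16}$, this proves i).

The test vectors $w$ have norm at most $2$. If $\mu_k(u_k)\ge4\sqrt n\,\eta$, they satisfy $\mu_k(w)\ge2\sqrt n\,\eta$ and are accepted. Conversely, suppose all are accepted. For each $i$, choose $j$ and a sign with $\langle a_i,\pm e_j\rangle\le-\|a_i\|/\sqrt n$. Then i) gives $\langle a_i,u_k\rangle/\|a_i\|\ge2\eta-2\eta^{16}\ge\eta$. □

**Reading a facet.** For the rest of the section, suppose that $u=u_k$ has passed the test. Define

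$$b_i=\frac{a_i}{\langle a_i,u\rangle},\qquad h(z)=\min_{i\in I}\langle b_i,z\rangle.$$

Then $1\le\|b_i\|\le1/\eta$, the function $h$ is $(1/\eta)$-Lipschitz, and $h(z-tu)=h(z)-t$. We call an output $\hat b$ of FACET$(u,v)$ *accurate* if, for some $i\in I$,

$$\|\hat b-b_i\|\le\eta^2\quad\text{and}\quad\langle b_i,v\rangle\le h(v)+\eta^2. \tag{5}$$

**Lemma 4.2.** *Given the past, each output of FACET is accurate with probability at least $1-\eta^2$.*

*Proof.* The vectors probed in a bisection have norm at most $3/\eta$. By Lemma 4.1, acceptance at $t$ gives $h(z)\ge t-3\eta^{14}$ and rejection gives $h(z)\le t+3\eta^{14}$. Hence $|\tilde h(z)-h(z)|\le\eta^{13}$ in every evaluation.

Put $s=\eta^{10}$ and $\partial_j(z)=(h(z+se_j)-h(z))/s$, so that $|\partial_j|\le1/\eta$. Let $i$ attain the minimum in $h(z)$ at the random point $z$. Since $h(z\pm se_j)\le h(z)\pm s\langle b_i,e_j\rangle$,

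$$\partial_j(z)\le\langle b_i,e_j\rangle\le\partial_j(z-se_j).$$

The laws of $z$ and $z-se_j$ are at total variation distance $\eta^6/2$. The two outer terms therefore have expectations differing by at most $\eta^5$, and $\mathbb E\|\partial(z)-b_i\|\le n\eta^5$. By Markov's inequality, $\|\partial(z)-b_i\|\le\eta^2/2$ except with probability $2n\eta^3\le\eta^2$.

Finally, $\|\hat b-\partial(z)\|\le2\sqrt n\,\eta^3\le\eta^2/2$, and $\langle b_i,v\rangle\le h(v)+2\|z-v\|/\eta\le h(v)+\eta^2$. □

**Moving to the center.** Let

$$\mathscr K=\{d:\|d\|\le1,\ \langle a_i,d\rangle\ge0\text{ for all }i\in I\}.$$

The next lemma shows that the ellipsoid $\{\|d\|_M\le2\}$ contracts around $\mathscr K$ without losing any of it.

**Lemma 4.3.** *As long as all outputs of FACET are accurate, CENTER satisfies:*

*i) $\|c\|\le\|g\|_{M^{-1}}\le1/2$;*

*ii) $\|d\|_M\le2$ for all $d\in\mathscr K$, and $\|M\|\le16/\eta^2$;*

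*iii) fewer than $48\Lambda^2$ updates are made.*

*Proof.* Let $M_j,g_j$ be the values after $j\le48\Lambda^2$ updates, and let $q_j$ be the vector used in update $j$.

i) We have $\|q_j\|_{M_{j-1}^{-1}}=1$, the matrices increase, and $\langle q_j,M_{j-1}^{-1}g_{j-1}\rangle\le\beta$. Hence

$$\|g_j\|^2_{M_j^{-1}}\le\|g_{j-1}+\beta q_j\|^2_{M_{j-1}^{-1}}\le\|g_{j-1}\|^2_{M_{j-1}^{-1}}+3\beta^2.$$

So $\|g_j\|^2_{M_j^{-1}}\le3\beta^2j\le1/4$. Also $\|c\|\le\|c\|_M=\|g\|_{M^{-1}}$.

ii) The first assertion implies the second. Indeed, if $\|z\|\le\eta/2$, then $u/2\pm z\in\mathscr K$, and so $\|z\|_M\le2$. The second assertion and (5) give in turn

$$\|\hat b\|_{M^{-1}}\ge\eta/8. \tag{6}$$

The first assertion holds for $M_0$. Suppose it holds for $M_0,\dots,M_{j-1}$. By (5) and (6), each $q_l$ with $l\le j$ is within $8\eta$ of a positive multiple of some $b_i$. For $d\in\mathscr K$, the number $t_l=\langle q_l,d\rangle$ thus satisfies $-8\eta\le t_l\le\|d\|_{M_{l-1}}\le2$. Consequently $t_l^2\le2t_l+32\eta$, and by i),

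$$\|d\|_{M_j}^2=\|d\|^2+\beta\sum_{l\le j}t_l^2\le1+2\langle g_j,d\rangle+64\Lambda\eta\le2+\|d\|_{M_j}.$$

This gives $\|d\|_{M_j}\le2$.

iii) Each update multiplies $\det M$ by $1+\beta$. Choose an orthonormal basis whose first $m$ vectors span a space containing all the $b_i$. In this basis the first $m$ diagonal entries of $M_j$ are at most $16/\eta^2$. The others exceed $1$ by a total of at most $64\beta j\eta^2\le1$. Hadamard's inequality gives

$$j\log(1+\beta)\le2m\log(4/\eta)+1\le\Lambda.$$

For $j=48\Lambda^2$ the left side would exceed $j\beta/2=\Lambda$. □

**Proposition 4.1.** *Given the past, with probability at least $1-\eta$, CENTER returns a unit vector $u_{k+1}$ such that*

$$\langle-\nabla F_i(x^k),u_{k+1}\rangle\ge\sigma\,\omega(x^k)\qquad\text{for all }i\in I. \tag{7}$$

*Proof.* Call a state $(M,g)$ *centered* if $\langle b_i,c\rangle\ge\sigma\|b_i\|_{M^{-1}}$ for all $i$.

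Consider a round in a state where this inequality fails for an index $i_0$. The variables $Z_i=\langle b_i,M^{-1/2}\xi\rangle/\|b_i\|_{M^{-1}}$ are standard normal. Hence the event

$$Z_{i_0}\le-1,\qquad\max_i|Z_i|\le\sqrt{2\log(50p)},\qquad\|\xi\|\le10\sqrt n \tag{8}$$

has probability at least $0.158-0.04-0.01>0.1$.

We claim that (8) forces an update, provided that all outputs up to and including this round are accurate. Under (8) we have $h(v)<0$ and $\|v\|\le\sqrt n$. The index $i$ in (5) therefore satisfies $\langle b_i,v\rangle\le\sqrt n\,\eta^2$, and so

$$\langle b_i,c\rangle=\langle b_i,v\rangle-\sigma Z_i\|b_i\|_{M^{-1}}\le\sqrt n\,\eta^2+\tfrac\beta2\|b_i\|_{M^{-1}}.$$

Replacing $b_i$ by $\hat b$ costs at most $\eta^2$. By (6), $\langle q,c\rangle\le16\sqrt n\,\eta+\beta/2\le\beta$, which proves the claim.

There are at most $48\Lambda^2$ states in which rounds are played, with at most $\ell=\lceil20\lambda\rceil$ rounds in each. The probability that some output is inaccurate, or that (8) is missed $\ell$ times in some uncentered state, is at most

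$$48\Lambda^2(\ell\eta^2+0.9^\ell)\le48\Lambda^2(\ell+1)\eta^2\le\eta.$$

Outside this event, Lemma 4.3 iii) shows that the procedure ends in a centered state. Then $c\ne0$, and parts i) and ii) give, for all $d\in\mathscr K$,

$$\langle b_i,c/\|c\|\rangle\ge2\sigma\|b_i\|_{M^{-1}}\ge\sigma\langle b_i,d\rangle.$$

Multiply by $\langle a_i,u\rangle$ and let $d$ be a maximizer in (2). □

## 5 Convergence to Approximate Pareto Critical Points

We first show that the first accepted direction is unlikely to be close to the boundary of the cone.

**Proposition 5.1.** *Suppose that $\omega(x^0)\ge1/2$, and put $\theta=\omega(x^0)/\sqrt{2N}$. Step 1 makes at most $7(6/\theta)^{m-1}$ probes in expectation. With probability at least $0.94$, it produces $u_1$ with $\mu_1(u_1)\ge4\sqrt n\,\eta$.*

*Proof.* By Remark 2.1, $1/(3\sqrt N)\le\theta\le1$. Let $V$ be an $m$-dimensional subspace containing the gradients at $x^0$. It contains a unit maximizer $d^*$ of (2), and $\mu_0(d^*)\ge\theta$. For a standard Gaussian $\xi$, put $\psi(s)=\mathbb P(\mu_0(\xi)\ge s)$.

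The projection of $\xi$ on $V$ has norm at least $1/2$ with probability above $0.6$. Its direction is uniform and independent of its norm. If that direction is within angle $\arcsin(\theta/3)$ of $d^*$, it is within distance $\theta/2$ of $d^*$. Lemma 2.1 and $m\le2^{m-1}$ thus give

$$\psi(\theta/4)\ge P:=\tfrac16(\theta/6)^{m-1}.$$

Since $\mu_0$ is concave, $\psi$ is a marginal of a log-concave function. It is therefore log-concave by Prékopa's theorem [20]. Put $t=\eta^{1/2}$ and interpolate between $-t$ and $\theta/4$. Using $\psi\le1$ and $\log(1/P)\le m\lambda$, we get

$$\psi(-t)\le P^{-8t/\theta}\,\psi(t)\le1.01\,\psi(t).$$

With $R=\eta^{-1/4}$ we also have $\mathbb P(\|\xi\|>R)\le2^{n/2}e^{-R^2/4}\le P/100\le\psi(t)/100$.

Call $\xi$ *deep* if $\mu_0(\xi)\ge t$ and $\|\xi\|\le R$. Call it *doubtful* if $-t\le\mu_0(\xi)<t$ or $\|\xi\|>R$. These events have probabilities at least $0.99\,\psi(t)$ and at most $0.02\,\psi(t)$, respectively. By Lemma 4.1, deep vectors are accepted, and vectors of neither kind are rejected.

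The bound on the expectation follows. A doubtful vector precedes the first deep one with probability at most $0.02$. No deep vector occurs in $J$ draws with probability at most $e^{-0.99PJ}<0.04$. In the remaining case $\mu_0(u_1)\ge\eta^{3/4}$. Since $\|x^1-x^0\|=\delta$, this gives $\mu_1(u_1)\ge\eta^{3/4}/2\ge4\sqrt n\,\eta$. □

**Proposition 5.2.** *If iteration $k\ge1$ is regular and (7) holds, the trial point of Step 4 is accepted. It decreases every objective by at least $\sigma^2/32$, and $\mu_{k+1}(u_{k+1})\ge4\sqrt n\,\eta$.*

*Proof.* The segment from the status quo to the trial point lies within $\delta/\eta+\Delta\le\sigma/4$ of $x^k$. By (7) and Assumption 1, $\langle-\nabla F_i,u_{k+1}\rangle\ge\sigma/4$ along it. Each objective thus decreases by at least $\Delta\sigma/4=\sigma^2/32>\Delta^2/2$, and the point is accepted. At the end of the segment, Remark 2.1 gives $\mu_{k+1}(u_{k+1})\ge\sigma/(4\sqrt{2N})\ge4\sqrt n\,\eta$. □

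We now state the upper bound in the original units.

**Theorem 5.1.** *Suppose that Assumptions 1, 2 and 3 hold. ARMP stops at a point $x$ with $F(x)\preceq F(x^0)$, and $\omega(x)\le\varepsilon$ with probability at least $2/3$. Its expected number of proposals is at most (1). In every run, at most $C\,nm^4N\log^7(2npN)$ proposals follow the first accepted one.*

*Proof.* If $\omega(x^0)\le\varepsilon$, the first term of (1) is at least $J$. Otherwise it bounds the expectation in Proposition 5.1. After Step 1 there are at most $T=O(Nm^2\lambda^3)$ iterations, each with $O(nm^2\lambda^4)$ proposals. This proves the counts.

For correctness we return to normalized units. Consider the run through iteration $T$ with the instruction "if $k=K$, stop" removed. This run is independent of $K$. With probability at least $0.94-T\eta\ge0.9$, both of the following hold:

- if iteration $0$ is regular, it produces $u_1$ as in Proposition 5.1;
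- inequality (7) holds in every regular iteration that passes its test.

Assume this event. By Lemma 4.1 ii) and Proposition 5.2, a stop in iteration $k$ is possible only if iteration $k$ or $k-1$ is not regular. An iteration moves the status quo by at most $2\Delta$. Any such stop therefore occurs within $4\Delta<1/2$ of a point with $\omega<1/2$, hence at a point with $\omega<1$.

Every regular iteration $k\ge1$, except possibly the last, decreases $F_1$ by at least $\sigma^2/32$. There are thus at most $32N/\sigma^2+1\le T/10$ of them. The actual algorithm can stop with $\omega>1$ only if $K$ is one of their indices. Its probability of success is at least $0.9\cdot0.9>2/3$. □

## 6 How Good Is the Method?

In this section answers follow the dominance rule. A process is *correct* if it stops at an $\varepsilon$-Pareto critical point with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. Both lower bounds use a random problem, and averaging then yields a fixed one.

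**Theorem 6.1.** *Let $m\ge2$ and $\varepsilon<w\le\sqrt{LD}/2$. For every correct process there is a problem satisfying Assumptions 1 and 2, with convex objectives and $\omega(x^0)=w$, on which its expected number of proposals is at least*

$$\frac19\left(\frac{\sqrt{LD}}{2mw}\right)^{m-1}.$$

*Proof.* Let

$$f(s)=\frac D{\log2}\log(1+e^{\kappa s}),\qquad\kappa=2\sqrt{L\log2/D}.$$

This function is convex and strictly increasing, with $f(0)-\inf f=D$, $f''\le L$ and $f'(0)\ge\sqrt{LD}$. Put $\theta=w/f'(0)\le1/2$. With $v_1,\dots,v_m$ as in (3), let $a_i=(\sqrt{1-\theta^2}\,v_i,\theta)\in\mathbb R^m$. Let $U$ be a uniformly random orthogonal map of $\mathbb R^m\subseteq\mathbb R^n$, and set

$$F_i(x)=f(-\langle Ua_i,x-x^0\rangle),$$

repeating objectives if $p>m$. The point of $\operatorname{conv}\{a_i\}$ nearest the origin is $\theta e_m$, so $\omega(x^0)=w$.

Let $d$ be the projection on $\mathbb R^m$ of a change proposed at $x^0$. It is accepted only if $\langle a_i,U^Td\rangle>0$ for all $i$. By (3), $U^Td$ then makes an acute angle with $e_m$ whose tangent is at most $(m-1)\theta/\sqrt{1-\theta^2}\le2m\theta$. For fixed $d$, Lemma 2.1 bounds the probability of this by $P=(2m\theta)^{m-1}$.

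The sequence of proposals that the process would make if all were rejected is independent of $U$. Hence an acceptance occurs among the first $\lfloor1/(3P)\rfloor$ proposals with probability at most $1/3$. Success requires an acceptance, since $w>\varepsilon$. So with probability at least $1/3$ the process makes more than $1/(3P)$ proposals. □

The next bound has a different cause. An acceptable direction is always known, but the valley in which all objectives improve bends unpredictably at every scale.

**Theorem 6.2.** *Let $n\ge3$, $p\ge2$, and let $N$ exceed an absolute constant. Every correct process makes at least $N/(C\log^5N)$ proposals in expectation on some problem satisfying Assumptions 1 and 2. This remains true if the process is told the values and gradients of all objectives at every status quo.*

*Proof.* It suffices to use three variables and two objectives. Further variables are ignored and objectives are repeated.

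*The problem.* Let $S\ge2$ be an integer, $H=2^{S-1}$ and $G=\sqrt{2H}$. A *cell* is a dyadic subinterval $A=[t_A,t_A+|A|]$ of $[0,H]$ with $|A|\ge1$. The lengths of all cells sum to $SH$. Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With independent $\alpha_A$ uniform on $[-1,1]^2$, define

$$\gamma(t)=\sum_Ah_A\,\chi\!\left(\frac{t-t_A}{|A|}\right)\alpha_A,\qquad h_A=\min\left\{\frac{|A|^2}G,\ |A|\right\}.$$

At any $t$, at most one cell of each length contributes to the derivatives. Hence $\|\gamma'\|\le CS$ and $\|\gamma''\|\le CS/G$.

Let $\tau(t)=\int_0^t(1-\chi(s-H))\,ds$, so that $\tau(t)=t$ for $t\le H$ and $\tau\le2H$. For $x=(t,z)\in\mathbb R\times\mathbb R^2$, put $\zeta(x)=(z-\gamma(t))/G$ and

$$\Phi=-\tau(t)+G^2\left(\sqrt{1+\zeta_2^2}-1\right),\qquad F_\pm=\Phi\pm G^2\arctan\zeta_1.$$

Start at $x^0=0$, where $F_\pm=\Phi=0$. We have $F_\pm\ge-6H$. Since $\|\nabla\zeta_j\|\le CS/G$ and $\|\nabla^2\zeta_j\|\le CS/G^2$, we also have $\|\nabla^2F_\pm\|\le CS^2$. For $t\le H$, both objectives have derivative $-1$ along $(1,\gamma'(t))$, so $\omega>1/(CS)$ there.

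At this accuracy the problem has $LD/\varepsilon^2\le CHS^4$. Choose the largest $S$ for which this bound is at most $N$, and rescale to the given $L$ and $\varepsilon$. Then $H\ge N/(C\log^4N)$ and $S\le C\log N$. It remains to show that reaching $t>H$ with probability $2/3$ requires $H/(CS)$ proposals in expectation.

*What an acceptance implies.* Every status quo has $\max F_\pm\le0$. Since $\tau\le G^2$, this gives $|\arctan\zeta_1|\le1$ and $|\zeta_2|\le2$. In this range the derivative of $\arctan$ exceeds $1/4$. An accepted move from $x$ to $y$ therefore satisfies

$$|\zeta_1(y)-\zeta_1(x)|\le\frac{4(\Phi(x)-\Phi(y))}{G^2},\qquad|\zeta_2(y)|\le2. \tag{9}$$

In particular $\Phi$ never increases, and its total decrease is at most $2H$.

*Charging proposals to cells.* Let the *front* $r$ be the largest first coordinate of a status quo so far, truncated at $H$. Consider a proposal with first coordinate $t$, and let $s=\min\{t,H\}-r$. If $s\ge2$, charge the proposal to the leftmost longest cell $A\subseteq[r,r+s]$. Then $s\le4|A|$. Once a proposal charged to $A$ is accepted, nothing more is charged to $A$.

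Put $\kappa=1/(25600S)$. Call $A$ *lucky* if one of the first $\lfloor\kappa|A|\rfloor$ proposals charged to it is accepted and decreases $\Phi$ by at most $80|A|$. We claim that

$$\mathbb P(A\text{ is lucky})\le\frac1{40S}. \tag{10}$$

Condition on the randomness of the process and on all coefficients except $\alpha_A$. Consider a reference run in which proposals with $t>t_A$ are always rejected and the others are answered truthfully. The values and gradients of $F_\pm$ on $\{t\le t_A\}$ do not depend on $\alpha_A$, so neither does this run. The true run agrees with it as long as $r\le t_A$. Hence the proposals that can make $A$ lucky belong to a fixed list of at most $\kappa|A|$ pairs $(x,y)$ of a status quo and a proposed point.

For such a pair, $\zeta(x)$ is fixed and $\zeta(y)$ is uniform on a square of side $2h_A/G$. By (9), the pair makes $A$ lucky with probability at most

$$\frac{320|A|}{Gh_A}\,\min\left\{1,\frac{2G}{h_A}\right\}\le\frac{640}{|A|}.$$

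The last inequality is checked separately for $|A|\le G$ and $|A|>G$. A union bound proves (10).

*Counting.* Let $Q$ be the number of proposals. Uncharged proposals advance the front by at most $2Q$. Every cell with an accepted proposal is of at least one of three kinds.

- The acceptance decreased $\Phi$ by more than $80|A|$. These cells have total length at most $H/40$.
- The cell is lucky. By (10), these cells have expected total length at most $H/40$.
- More than $\kappa|A|$ proposals were charged to it. These cells have total length at most $Q/\kappa$.

Success forces the final front to equal $H$. Therefore

$$\tfrac23H\le\mathbb E\,r\le\tfrac15H+(2+4/\kappa)\,\mathbb EQ,$$

and $\mathbb EQ\ge H/(CS)$. □

**Corollary 6.1.** *Fix $n\ge3$ and $p\ge2$. Let $\mathscr Q(N)$ be the smallest worst-case expected number of proposals of a correct process. As $N\to\infty$,*

$$\mathscr Q(N)=\Theta\big(N^{(m-1)/2}\big)\quad\text{if }m\ge4,\qquad \Omega(N/\log^5N)\le\mathscr Q(N)\le O(N\log^7N)\quad\text{if }m\in\{2,3\}.$$

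*Proof.* Combine Theorem 5.1, Theorem 6.1 with $w=2\varepsilon$, and Theorem 6.2. □

**Remark 6.1.** The factor $n$ in (1) cannot be removed. In a recent preprint, Xia and Yuan [21] prove that for large $N$ and $n\ge CN\log(2+N)$, finding an $\varepsilon$-stationary point of one $L$-smooth function with initial gap $D$ takes $\Omega(nN)$ exact function values, even with randomization. If all objectives are equal, one new value answers one proposal, so their bound applies here. None of our proofs depends on it.

## 7 Accept–Reject Processes as Satisficing Processes

We now return to the behavioral reading of [1].

**1) Worthwhile changes.** In [1], a change is made when its advantage exceeds a proportion of its cost. Assumption 3 covers an agent who demands a gain above $\xi\|y-x\|^2$ on every criterion, where $\xi\in[0,L/2]$ may vary with his history. By Theorem 5.1, he can reach an approximate Pareto critical point without measuring any need or weighing one need against another. The same holds for a committee that decides by unanimity and announces only the outcome of each vote.

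**2) Consideration sets.** In [1], the alternatives under consideration form a ball around the status quo. In CENTER they are organized around an ellipsoid of directions, whose center and shape change with the answers. The following example shows that adjusting the radius of a uniformly sampled ball cannot replace this.

**Proposition 7.1.** *Fix $p\ge2$ and $n\ge2p-1$. There are strongly convex quadratic objectives and a noncritical starting point, both independent of $\varepsilon$, with the following property. A process that makes each proposal along a fresh uniformly random direction from the status quo, with any step length, needs $\Omega(\varepsilon^{-(p-1)})$ proposals to reach $\omega\le\varepsilon$ with probability $2/3$. ARMP needs $\tilde O(\varepsilon^{-2})$ in expectation.*

*Proof.* Write $\mathbb R^n=V\oplus W$ orthogonally, with $\dim V=p-1$. Take $v_1,\dots,v_p\in V$ as in (3), $F_i(x)=\frac12\|x-v_i\|^2$, and $x^0\in W$ with $\|x^0\|=1/p$. Then $\omega(x)\ge\|x_W\|$. By (3), an accepted step $d$ from $x$ satisfies

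$$\frac{\|d_V\|}{p-1}+\frac12\|d\|^2\le\|x_V\|\,\|d_V\|+\|x_W\|\,\|d\|.$$

The same inequality holds for the total displacement from $x^0$, and shows that every status quo has $\|x_V\|\le1/(2p)$. Hence every accepted step satisfies $\|d_V\|\le2p\|x_W\|\,\|d\|$.

Let $\|x_W\|=s>\varepsilon$. A uniform direction meets this condition with probability $O(s^{p-1})$. To reach $\|x_W+d_W\|\le\varepsilon$, the direction of $d_W$ must also be within angle $\arcsin(\varepsilon/s)$ of $-x_W$. This event is independent of the first, and by Lemma 2.1 has probability at most $(\varepsilon/s)^{p-1}$. Each proposal therefore reaches $\{\|x_W\|\le\varepsilon\}$ and is accepted with probability $O(\varepsilon^{p-1})$. The claim for ARMP is Theorem 5.1. □

**3) Inertia and habit.** Theorem 6.1 gives a reason why an agent may keep a status quo that can be improved on every criterion: finding any improvement can be exponentially costly in $m$. Theorem 5.1 shows that this cost need not recur. An agent who starts each search from his last successful direction continues at polynomial cost.

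## 8 Concluding Remarks

For objectives that are bounded below and have Lipschitz gradients, acceptances and rejections suffice to reach approximate Pareto critical points. For all fixed $n\ge3$ and $p\ge2$ we have found the optimal exponent of the accuracy. Any excess over $\varepsilon^{-2}$, beyond logarithmic factors, is spent on the first acceptable change.

The method is meant to establish these bounds. It needs $L$ and $D$, uses very short probes, and relies on answers that obey Assumption 3 exactly. We have not determined the best power of $m$ in (1), the exact logarithmic factors, or the optimal exponent in fixed dimension when $n\le2$ or $p=1$.
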